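\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
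\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\toL}{\overset{\mathcal L}{\to}}
\newcommand{\toP}{\overset{\PP}{\to}}

\title{\bf Fully Efficient Estimation for Random Dot Product Graphs\\ of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Xu showed that, in a random dot product graph of fixed dimension, a one-step update estimates each latent position as accurately as if all the others were known. We obtain efficiency for the whole latent position matrix, in growing dimension and for ill-conditioned spectra. Let $n$ be the number of vertices, $\rho$ the sparsity factor, $d$ the dimension and $\lambda$ the smallest eigenvalue of the second moment matrix of the latent positions, and put $\kappa=n\rho\lambda^2$. We construct a cross-fitted estimator whose $nd\times nd$ mean squared error matrix equals the Cram\'er--Rao bound up to a factor $1+O(1/\kappa+d^2/\sqrt{n\kappa})$ in the positive semidefinite order. The constant does not depend on the dimension, the condition number or the sparsity. For $d=O(n^{1/4})$, every linear functional of the latent positions is therefore estimated efficiently, with a normal limit, as soon as $\kappa\to\infty$. This signal condition is sharp: if the degree diverges while $\kappa$ has a finite positive limit, every estimator loses a factor of at least $1+c/(1+\kappa)$ in the worst case.
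\end{abstract}

{\it Keywords:} Cram\'er--Rao bound; Cross-fitting; Growing dimension; Latent position estimation; Sparse graphs.

\section{Introduction}

A random dot product graph \cite{YS} attaches a vector $x_i\in\R^d$ to each of $n$ vertices and joins $i$ and $j$ with probability $\rho\,x_i\T x_j$. Estimates of these latent positions are the input to clustering, testing and regression on networks; see the survey \cite{survey}. The usual estimate is the adjacency spectral embedding (ASE), whose rows are asymptotically normal \cite{Athreya}. Xie and Xu \cite{XX} showed that one scoring step per vertex improves on it. Each row of their estimator has the limiting covariance of the maximum likelihood estimator that knows all the other rows, a property they call local efficiency. Their theorem assumes a fixed dimension, a nonsingular limiting second moment matrix, and $n\rho^5\gg(\log n)^2$.

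Xie \cite{Xie} later weakened the sparsity condition to $n\rho\gtrsim\log n$ and proved Berry--Esseen bounds for single rows. His general eigenvector theorem allows a growing rank. Its Assumption 5 involves the condition number, however, and in our setting it requires at least $n\rho\lambda^4\gtrsim1$, where $\lambda$ is the smallest eigenvalue of the second moment matrix. Local efficiency has also been established for surrogate likelihood methods \cite{WX,SANVI,LX}. Limit theorems for the maximum likelihood estimator at a fixed number of vertices are known in latent space models with other links \cite{LWCXZ,TSH}. For quantities that involve many vertices, Tang, Cape and Priebe \cite{TCP} proved that block averages of the spectral estimator in a stochastic block model are asymptotically normal when $n\rho\gg\sqrt n$. These averages are in general biased and inefficient when the block probability matrix is singular.

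This literature leaves two questions. Can one estimator be efficient for all linear functionals of the latent positions, from a single coordinate to an average over the whole graph? And how strong must the signal be when the dimension grows? In the second question ill-conditioning cannot be assumed away, because $\lambda\le1/d$ while the largest eigenvalue is of order one.

We answer both questions in terms of $\kappa=n\rho\lambda^2$. This is the squared ratio of the smallest signal eigenvalue $n\rho\lambda$ to the noise level $\sqrt{n\rho}$. Theorem \ref{thm:main} is a finite-sample comparison of the entire mean squared error matrix of a new estimator with the Cram\'er--Rao bound. It gives efficiency in every direction when $\kappa\to\infty$ and $d^4=o(n\kappa)$. The two limits of Xie and Xu correspond to the diagonal blocks and the trace of this matrix (Theorem \ref{thm:limit}). Their own estimator does not have the stronger property, even for dense Erd\H os--R\'enyi graphs (Proposition \ref{prop:ER}). Theorem \ref{thm:lower} shows that the condition $\kappa\to\infty$ cannot be dropped, and that $1/\kappa$ is the correct order of the loss of efficiency.

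The estimator solves a score equation in which the weights and the instruments are computed from other edges and then held fixed. The ingredients of this construction are classical: optimal instruments \cite{Newey}, split-sample instruments \cite{AK} and cross-fitting \cite{Klaassen,DML}. Sample splitting was used for linear forms in matrix completion by Xia and Yuan \cite{XY}. Li, Simchi-Levi and Sun \cite{LSS} invert an information operator on a low-rank tangent space to estimate a given functional from pairwise comparisons. Our starting value is the trimmed spectral estimator analyzed by Le, Levina and Vershynin \cite{LLV}. What is new here is the analysis that is uniform over directions, dimensions and spectra, and the matching lower bound.

Section \ref{sec:prelim} describes the model and the benchmark. Section \ref{sec:main} presents the estimator and the main theorems. Section \ref{sec:app} applies them to averages of edge probabilities, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

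\medskip
\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The norm in $L^p(\PP)$ is $\|\cdot\|_p$. The rows of a matrix $Y$ are $y_i\T$, its Moore--Penrose inverse is $Y^+$, and $\preceq$ is the positive semidefinite order. Standard basis vectors are $e_i$. For $U\in\R^{n\times d}$ of rank $d$, define the relative operator norm
\[
r_U(V)=\|V(U\T U)^{-1/2}\|=\sup_{v\ne0}\|Vv\|/\|Uv\|.
\]
A number $\delta\in(0,1/4]$ is fixed throughout. The positive constants $c,C$ depend only on $\delta$, and $C_p$ depends only on $\delta$ and $p$. All other quantities may depend on $n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on random dot product graphs}

Let $\cX(\lambda)$ be the set of $X\in\R^{n\times d}$ such that
\[
\delta\le x_i\T x_j\le1-\delta\quad\text{for all }i,j,\qquad \Sigma:=X\T X/n\succeq\lambda I_d .
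\]
Given $X\in\cX(\lambda)$ and $\rho\in(0,1]$, we observe independent variables $A_{ij}\sim\mathrm{Bernoulli}(\rho\,x_i\T x_j)$, $i<j$. Put
\[
D=n\rho,\qquad \kappa=D\lambda^2,\qquad \tau=\frac{d^2}{\sqrt{n\kappa}}.
\]
Note that $d\lambda\le\tr\Sigma\le1$. The matrix $X$ is identified only up to rotation. Whenever an estimator $\check X$ is under discussion, $W$ denotes an orthogonal matrix minimizing $\|\check XW-X\|_\F$.

Let $\omega(t)=1/\{t(1-\rho t)\}$. When the other positions are known, the information for $x_i$ is $DG_i$, where
\[
G_i=\frac1n\sum_{j\ne i}\omega(x_i\T x_j)\,x_jx_j\T .
\]
Starting from the ASE $\widetilde X$, Xie and Xu estimate $\rho^{1/2}X$ by the matrix $\widehat X^{\rm OS}$ with rows
\begin{equation}\label{eq:OS}
\widehat x_i^{\rm OS}=\widetilde x_i+\Big\{\sum_{j=1}^n\frac{\widetilde x_j\widetilde x_j\T}{\widetilde p_{ij}(1-\widetilde p_{ij})}\Big\}^{-1}\sum_{j=1}^n\frac{(A_{ij}-\widetilde p_{ij})\widetilde x_j}{\widetilde p_{ij}(1-\widetilde p_{ij})},\qquad \widetilde p_{ij}=\widetilde x_i\T\widetilde x_j,\quad A_{ii}=0 .
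\end{equation}
For this starting value, their main theorem reads as follows.

\begin{theorem}[Xie and Xu \cite{XX}]\label{thm:XX}
Let $d$ and $\lambda$ be fixed, and let the empirical distribution function of the $x_i$ converge uniformly to $F$. Suppose that $\rho\equiv1$, or that $\rho\to0$ and $n\rho^5/(\log n)^2\to\infty$. Let $G(x)=\lim_n\int\omega(x\T y)yy\T F(dy)$. Then, for suitable orthogonal matrices $W_n$ and each fixed $i$,
\[
\sqrt n\,(W_n\T\widehat x_i^{\rm OS}-\rho^{1/2}x_i)\toL N(0,G(x_i)^{-1}),\qquad
\|\widehat X^{\rm OS}W_n-\rho^{1/2}X\|_\F^2\toP\int\tr G(x)^{-1}F(dx).
\]
\end{theorem}

\subsection{Motivation: Efficiency beyond a single latent position}

Regard $A$ as a vector indexed by the pairs $i<j$. For $Y,V\in\R^{n\times d}$ put
\[
q(Y)=(y_i\T y_j)_{i<j},\qquad J_YV=(y_i\T v_j+v_i\T y_j)_{i<j},\qquad \xi=A/\rho-q(X).
\]
Let $\Omega_0$ be the diagonal matrix with entries $\omega(x_i\T x_j)$. Then $\xi$ is centered and has covariance $(\rho\Omega_0)^{-1}$. The score $S\in\R^{n\times d}$ and the Fisher information operator $\cI$ of the whole model are given by
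\[
\langle H,S\rangle=\rho\langle J_XH,\Omega_0\xi\rangle,\qquad
\langle H,\cI H'\rangle=\rho\langle J_XH,\Omega_0J_XH'\rangle .
\]
By Lemma \ref{lem:geom}, if $n\lambda\ge8$ the kernel of $\cI$ is $\cV=\{XK:K\T=-K\}$. Its orthogonal complement is $\cH_X=\{H:X\T H\text{ is symmetric}\}$, which contains the aligned error $\check XW-X$ of every estimator. The Cram\'er--Rao bound in the direction $V$ is
\begin{equation}\label{eq:CR}
\sigma^2(V)=\langle V,\cI^+V\rangle=\sup_{0\ne H\in\cH_X}\frac{\langle V,H\rangle^2}{\langle H,\cI H\rangle}.
\end{equation}
It is the variance of $\langle V,\cI^+S\rangle$.

Theorem \ref{thm:XX} concerns matrices $V$ supported on one row, and the sum over a basis. It tolerates a bias of $o(D^{-1/2})$ in each row of $X$. An average over all rows has standard error of order $(nD)^{-1/2}$, so a far smaller bias already matters. For \eqref{eq:OS}, the effect of the zero diagonal of $A$ is enough to destroy efficiency.

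\begin{proposition}\label{prop:ER}
Let $d=1$, $\rho=1$ and $X=\sqrt p\,\one$ for a fixed $p\in(0,1)$. For $V=\one/n$,
\[
\frac{\langle V,\widehat X^{\rm OS}W-X\rangle}{\sigma(V)}\toL N\Big(-\sqrt{\frac{p}{2(1-p)}},\,1\Big).
\]
\end{proposition}

\section{Efficient Estimation via a Cross-fitted Procedure}\label{sec:main}

The likelihood equation for $Y$ states that the residual $A/\rho-q(Y)$ is orthogonal to the range of $J_Y$, with weights $\omega(y_i\T y_j)$. The weights and the range both depend on the unknown, and so they are correlated with the residual. We compute both from other edges. The equation that remains is quadratic in $Y$ and has mean exactly zero at $X$.

\begin{algo}[Cross-fitted estimator]\label{alg}
The inputs are $A,d,\rho,\delta$, a fraction $\eps\in(0,1/2]$ and a radius $\eta\in(0,1)$.

\smallskip
\noindent\textbf{Step 1.} Assign each pair $i<j$ independently to fold $0$, $1$ or $2$, with probabilities $\eps$, $(1-\eps)/2$ and $(1-\eps)/2$. For $k=1,2$, let $M_k$ be the diagonal matrix with entries $2/(1-\eps)$ on fold $k$ and $0$ elsewhere.

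\smallskip
\noindent\textbf{Step 2.} In the graph formed by the edges of fold $0$, delete all edges at vertices of degree greater than $20\eps D$. Call the resulting adjacency matrix $A'$. Let $U\in\R^{n\times d}$ consist of the top $d$ eigenvectors of $A'/(\eps\rho)$, scaled by the square roots of the positive parts of their eigenvalues. If $U$ has rank less than $d$, output $U$ and stop. Otherwise put
\[
\cH=\{H:U^+H\text{ is symmetric}\},\qquad \cK=\{Y\in\cH:r_U(Y-U)\le\eta\}.
\]

\noindent\textbf{Step 3.} For a pilot $P\in\cK$ and $k\in\{1,2\}$, define $\Fit(P,k)$ as follows. Clip each $p_i\T p_j$ to $[\delta,1-\delta]$, apply $\omega$, and let $\Omega$ be the diagonal matrix of these weights. Let $Z$ minimize $r_U(Z-P)$ subject to $\max_i\|z_i\|\le1$. Return the solution $Y\in\cK$ of
\begin{equation}\label{eq:EE}
\big\langle J_ZH,\ \Omega M_k\{A/\rho-q(Y)\}\big\rangle=0\qquad\text{for all }H\in\cH
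\end{equation}
if there is exactly one, and return $U$ otherwise.

\smallskip
\noindent\textbf{Step 4.} For $k=1,2$, compute $P_k=\Fit(U,k)$. Then compute $Y_k=\Fit(P_{3-k},k)$.

\smallskip
\noindent\textbf{Output:} $\widehat X=(Y_1+Y_2)/2$.
\end{algo}

The subspace $\cH$ fixes the same rotation for both folds, which allows us to average $Y_1$ and $Y_2$. We now state the property that replaces local efficiency.

\begin{definition}[Full efficiency]
A sequence of estimators $\check X$ is fully efficient over $\cX(\lambda)$ if
\[
\E\langle V,\check XW-X-\cI^+S\rangle^2\le o(1)\,\sigma^2(V)
\]
uniformly over $X\in\cX(\lambda)$ and $V\in\R^{n\times d}$.
\end{definition}

The next theorem is our main result. Expectations include the random assignment of folds.

\begin{theorem}\label{thm:main}
There are constants $\eta,C_0,C>0$, depending only on $\delta$, with the following property. Suppose that $C_0/\kappa\le\eps\le1/2$ and $\tau\le1$. Then for every $X\in\cX(\lambda)$ and every $V\in\R^{n\times d}$, the output of Algorithm \ref{alg} satisfies
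\begin{gather}
\E\langle V,\widehat XW-X-\cI^+S\rangle^2\le C(\eps+\tau^2)\,\sigma^2(V),\label{eq:main1}\\
\big|\E\langle V,\widehat XW-X\rangle^2-\sigma^2(V)\big|\le C(\eps+\tau)\,\sigma^2(V),\label{eq:main2}\\
\big|\E\langle V,\widehat XW-X\rangle\big|\le C\tau\,\sigma(V),\qquad
\|\langle V,\widehat XW-X\rangle\|_4\le C\sigma(V).\label{eq:main3}
\end{gather}
\end{theorem}

With $\eps=C_0/\kappa$, inequality \eqref{eq:main2} says that the mean squared error matrix of the $nd$ coordinates lies between $\{1-C(\kappa^{-1}+\tau)\}\cI^+$ and $\{1+C(\kappa^{-1}+\tau)\}\cI^+$.

\begin{theorem}\label{thm:limit}
Suppose that $\kappa\to\infty$, $d^4=o(n\kappa)$ and $C_0/\kappa\le\eps\to0$. Then $\widehat X$ is fully efficient over $\cX(\lambda)$. For arbitrary sequences $X\in\cX(\lambda)$ and $V$ with $\sigma(V)>0$,
\begin{equation}\label{eq:clt}
\langle V,\widehat XW-X\rangle/\sigma(V)\toL N(0,1).
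\end{equation}
Moreover, for arbitrary sequences of vertices $i$ and unit vectors $v\in\R^d$,
\begin{equation}\label{eq:local}
\sqrt D\,v\T G_i^{1/2}(W\T\widehat x_i-x_i)\toL N(0,1),\qquad
\frac{D\,\|\widehat XW-X\|_\F^2}{\sum_{j}\tr G_j^{-1}}\toP1 .
\end{equation}
\end{theorem}

Under the assumptions of Theorem \ref{thm:XX} we have $\max_i\|G_i-G(x_i)\|\to0$, so \eqref{eq:local} gives both of its conclusions for $\rho^{1/2}\widehat X$. When $d$ and $\lambda$ are fixed, Theorem \ref{thm:limit} asks only that $n\rho\to\infty$. When $d=O(n^{1/4})$, it asks only that $n\rho\lambda^2\to\infty$. This restriction on $d$ is automatic if $n\rho\le\sqrt n$, because $d\le1/\lambda=\sqrt{D/\kappa}$. For dense graphs with $\lambda\asymp1/d$, the theorem covers $d=o(n^{1/3})$.

The condition $\kappa\to\infty$ is needed by every method.

\begin{theorem}\label{thm:lower}
Suppose that $D\to\infty$, $\kappa\to\kappa_\infty\in(0,\infty)$, $2\le d\le1/(16\lambda)$ and $d^2=o(n)$. If a sequence of possibly randomized estimators satisfies
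\begin{equation}\label{eq:theta}
\E\langle V,\check XW-X\rangle^2\le(1+\theta_n)\,\sigma^2(V)\qquad\text{for all }X\in\cX(\lambda)\text{ and all }V,
\end{equation}
then $\liminf\theta_n\ge c/(1+\kappa_\infty)$. In particular, no sequence of estimators is fully efficient.
\end{theorem}

If also $d^4=o(n)$ and $\kappa_\infty>2C_0$, then by \eqref{eq:main2} our estimator satisfies \eqref{eq:theta} with $\limsup\theta_n\le C/\kappa_\infty$. The two bounds thus agree up to a constant factor.

\medskip
\noindent\textbf{Proof sketch for Theorem \ref{thm:main}.}
Given the other folds, equation \eqref{eq:EE} for $\Delta=Y-X$ takes the exact form $\Delta=\Gamma\xi-\Gamma q(\Delta)$, with a fixed linear map $\Gamma$. We use two norms. The error is measured in the information norm $\|\Delta\Sigma^{1/2}\|_\F$, while the Lipschitz constant of the quadratic term is governed by $r_X(\Delta)=O(\kappa^{-1/2})$. Pairing these norms removes both the dimension and the condition number from the contraction argument. In each fixed direction the quadratic term is concentrated. Its mean is small because $q$ involves only distinct rows, and the covariance of $\Gamma\xi$ is nearly block diagonal. The first call to $\Fit$ yields accurate weights and instruments, so the linear terms of the second call average to approximately $\cI^+S$. Their difference from $\cI^+S$ is essentially uncorrelated with the score, which gives $\eps$ in place of $\sqrt\eps$ in \eqref{eq:main2}.

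\begin{remark}[Computation]\label{rem:comp}
Finding $Z$ is a semidefinite program. To solve \eqref{eq:EE}, start at $Y=U$. Find $H'\in\cH$ solving the linear system obtained by replacing $q(Y)$ with $q(Y)+J_UH'$. Then project $Y+H'$ onto the convex set $\cK$ in the norm $H\mapsto\|HU\T\|_\F$, and repeat. With high probability this iteration converges geometrically to the solution; see the end of the proof of Lemma \ref{lem:fit}.
\end{remark}

\begin{remark}[The sparsity factor]
Only the order of magnitude of $\rho$ is needed. If $\rho\le\rho'\le\min(1,b\rho)$, then $(\rho',\sqrt{\rho/\rho'}\,X)$ describes the same graph and satisfies our assumptions with $\delta/b$ and $\lambda/b$. The target $\rho^{1/2}X$ is unchanged.
\end{remark}

\section{Application to Estimating Averages of Edge Probabilities}\label{sec:app}

Let $N_1,N_2$ be deterministic vertex sets of sizes $1\le n_1\le n_2$. Let $a$ and $b$ be their indicator vectors divided by $n_1$ and $n_2$. The average of the matrix $\rho XX\T$ over $N_1\times N_2$ is $\rho\,\psi(X)$, where $\psi(X)=a\T XX\T b$. Single edge probabilities and densities between communities are special cases. The gradient of $\psi$ is $V_\psi=(ab\T+ba\T)X$.

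\begin{theorem}\label{thm:app}
Assume the conditions of Theorem \ref{thm:limit} and $d^2=o(\kappa n_2)$. Then $\{\psi(\widehat X)-\psi(X)\}/\sigma(V_\psi)$ converges in law to $N(0,1)$, and its second moment tends to one.
\end{theorem}

The extra condition holds for all pairs of sets when $d$ is fixed. It also holds whenever $n_2\asymp n$.

\begin{example}[Stochastic block models]
Suppose that the rows of $X$ are constant on each of finitely many blocks, and let $N_1,N_2$ be two blocks. The operator $\cI$ commutes with permutations within blocks, so the maximizer $\cI^+V_\psi$ in \eqref{eq:CR} is constant on blocks. Hence $\sigma^2(V_\psi)$ is also the Cram\'er--Rao bound in the block model with known labels and known rank. This is the rank-constrained benchmark of \cite{TCP}. For a fixed positive semidefinite block probability matrix with entries in $[\delta,1-\delta]$ and fixed block proportions, block averages of $\widehat X\widehat X\T$ attain it whenever $n\rho\to\infty$. The matrix may be singular, and no bias correction is needed.
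\end{example}

\section{Discussion}\label{sec:disc}

For $d=O(n^{1/4})$, Theorems \ref{thm:limit} and \ref{thm:lower} identify $n\rho\lambda^2\to\infty$ as the signal condition for full efficiency. For larger $d$ we need the additional condition $d^4=o(n\kappa)$, and we do not claim that it is necessary. It comes from bounding quadratic remainders, including that of the orthogonal alignment, in Frobenius norm.

The stronger guarantee has a cost. Algorithm \ref{alg} is randomized and is more expensive than the update \eqref{eq:OS}. It uses $\delta$, the order of $\rho$, and a lower bound on $\kappa$ for the choice of $\eps$. We have not optimized the constants or studied its numerical performance. As in \cite{XX}, all edge probabilities are of the same order and the model is positive semidefinite. Severe degree heterogeneity and indefinite signatures are not covered.

\appendix

\section{Proof of Proposition \ref{prop:ER}}

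Here $\cI\one=\{2(n-1)/(1-p)\}\one$, so $\sigma^2(V)=(1-p)/\{2n(n-1)\}$. Let $\widetilde x\in\R^n$ be the ASE, with its sign chosen so that $\one\T\widetilde x\ge0$. Put $E=A-\widetilde x\widetilde x\T$, so that $E\widetilde x=0$. The bound $\|A-p\one\one\T\|=O_\PP(\sqrt n)$ and the Weyl and Davis--Kahan inequalities give $\|E\|=O_\PP(\sqrt n)$ and $\|\widetilde x-\sqrt p\one\|=O_\PP(1)$. Also $\max_i|\widetilde x_i-\sqrt p|\toP0$ by \cite{Lyzinski}. We may therefore assume that all $\widetilde x_i$ lie in a fixed compact interval $I\subset(0,1)$ containing $\sqrt p$.

For a function $f$ on $I$, let $\ell_f$ be the Lipschitz constant of $f(t)/t$. The vector $f(\widetilde x)$, defined entrywise, is within $\ell_f\|\widetilde x-\sqrt p\one\|$ of a multiple of $\widetilde x$. Since $E\widetilde x=0$, simultaneously for all $f$ and $g$,
\[
|f(\widetilde x)\T Eg(\widetilde x)|\le\ell_f\ell_g\,O_\PP(\sqrt n).
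\]
Put $\gamma(t)=n^{-1}\sum_j\widetilde x_j/(1-t\widetilde x_j)$, $f_k(t)=t^k/\gamma(t)$ and $g_k(t)=t^k$. Expanding $1/(1-\widetilde x_i\widetilde x_j)$ in \eqref{eq:OS} gives
\[
\frac1n\sum_i(\widehat x_i^{\rm OS}-\widetilde x_i)=\frac1{n^2}\sum_{k\ge0}f_k(\widetilde x)\T Eg_k(\widetilde x)=O_\PP(n^{-3/2}),
\]
because $\ell_{f_k}$ and $\ell_{g_k}$ decay geometrically. Taking $f=g=1$ gives $(\one\T\widetilde x/n)^2=\one\T A\one/n^2+O_\PP(n^{-3/2})$. Finally, $n(\one\T A\one/n^2-p)\toL N(-p,2p(1-p))$. The delta method yields $n\langle V,\widehat X^{\rm OS}-X\rangle\toL N(-\sqrt p/2,(1-p)/2)$, and $W=1$ with probability tending to one. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:limit}}

\subsection{Some Technical Lemmas}

Give $\R^{n\times d}$ the inner product $(H,H')=\tr(H\Sigma H'^{\mathrm T})$ and the norm $|H|=\|H\Sigma^{1/2}\|_\F$. For linear maps on or into this space, norms, Hilbert--Schmidt norms and adjoints (written $\dagger$) refer to this inner product. The operators $\cI$ and $\cI^+$ keep their meaning from Section \ref{sec:prelim}. The entries of $\overline H=H\Sigma^{1/2}$ are orthonormal coordinates. Write $r=r_X$.

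We have $\|YH\T\|_\F\le\sqrt n\,r(Y)|H|$, and therefore
\begin{equation}\label{eq:basic}
\|J_YH\|\le\sqrt{2n}\,r(Y)|H|.
\end{equation}
We also use the elementary relations
\[
r(H)\le\frac{|H|}{\lambda\sqrt n},\qquad q(Y)-q(Y')=J_{(Y+Y')/2}(Y-Y').
\]
If the rows of $Y$ lie in the unit ball, then $|J_Y^\dagger e_\alpha|^2\le2/\lambda$ for each pair $\alpha$. All weights lie in $[1,\delta^{-2}]$, and $0\preceq M_k\preceq4I$. Finally, $D\lambda=\sqrt{\kappa D}\ge\kappa$ and $n\lambda\ge\sqrt{n\kappa}\ge\kappa$.

\begin{lemma}\label{lem:geom}
Let $X\in\cX(\lambda)$ and $n\lambda\ge8$.
\begin{itemize}
\item[(a)] The inequality $\|J_XH\|^2\ge n|H|^2/4$ holds on $\cH_X$. It also holds on $\{H:U^+H\text{ is symmetric}\}$ if $r(U-X)\le1/10$. Each of these two spaces is a complement of $\ker J_X=\cV$.
\item[(b)] For every $V$, $\sigma(V)\le2D^{-1/2}\|V\Sigma^{-1/2}\|_\F$.
\item[(c)] We have $\Sigma/2\preceq G_i\preceq C\Sigma$. If $s^2=v\T G_i^{-1}v/D$, then $|\sigma(e_iv\T)-s|\le Cs/\sqrt{n\lambda}$.
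\end{itemize}
\end{lemma}

\begin{proof}
(a) For $Y$ of rank $d$,
\[
\|YH\T+HY\T\|_\F^2=2\|YH\T\|_\F^2+2\tr\{(Y\T H)^2\}.
\]
The trace is nonnegative if $Y\T H$ or $Y^+H$ is symmetric. Taking $Y=X$ in the first case gives $\|XH\T+HX\T\|_\F\ge\sqrt{2n}\,|H|$. Taking $Y=U$ in the second gives the lower bound $(0.9\sqrt2-0.2)\sqrt n\,|H|\ge\sqrt n\,|H|$. In both cases
\[
\|J_XH\|^2=\tfrac12\|XH\T+HX\T\|_\F^2-2\sum_i(x_i\T h_i)^2\ge(n/2-2/\lambda)|H|^2\ge n|H|^2/4.
\]
Both spaces have codimension $d(d-1)/2=\dim\cV$, and $J_X$ vanishes on $\cV$. This proves (a).

(b) This follows from (a) and \eqref{eq:CR}.

(c) The first claim follows from $x_ix_i\T/n\preceq\Sigma/(n\lambda)$. For the second, put $h=(DG_i)^{-1}v$ and $H=e_ih\T$. Then $\sigma^2(\cI H)=\langle H,\cI H\rangle=s^2$. Also $\cI H=e_iv\T+V'$, where $v_i'=0$ and $v_j'=\rho\,\omega(x_i\T x_j)(h\T x_j)x_i$ for $j\ne i$. Thus $\|V'\Sigma^{-1/2}\|_\F^2\le C\rho s^2/\lambda$, and (b) gives $\sigma(V')\le Cs/\sqrt{n\lambda}$. The claim follows because $\sigma$ is a seminorm.
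\end{proof}

For the rest of this appendix assume the hypotheses of Theorem \ref{thm:main}. The radius $\eta\le1/10$ is a sufficiently small constant, and $C_0$ is then chosen sufficiently large. Since $d^4\le n\kappa$ and $d^2\kappa\le n$, we have $d\le n^{1/3}$.

Let $\cF_0$ be generated by the fold assignments and the entries of $A$ in fold $0$. For $k=1,2$, let $\cF_k$ be generated by the fold assignments and the entries outside fold $k$. Given $\cF_k$, the entries in fold $k$ are independent and have their original laws.

Multiplying $U$ on the right by an $\cF_0$-measurable orthogonal matrix rotates all subsequent objects in the algorithm and does not affect the aligned error. (Our arguments allow any measurable choice of the minimizer $Z$.) By the polar decomposition, we may therefore assume that $U^+X$ is symmetric and positive semidefinite. In particular $X\in\cH$.

\begin{lemma}\label{lem:start}
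There is an event $\cG\in\cF_0$ with $\PP(\cG^c)\le Cn^{-20}$ on which $U$ has rank $d$, $r_U(X-U)\le\eta/4$, and
\begin{equation}\label{eq:mask}
\langle J_XH,M_kJ_XH\rangle\ge\tfrac12\|J_XH\|^2\qquad\text{for all }H\text{ and }k=1,2.
\end{equation}
On the whole sample space, $\|\widehat X\|_\F\le Cn$.
\end{lemma}

\begin{proof}
Put $D_0=\eps D$. The fold $0$ graph has independent edges with probabilities $\eps\rho\,x_i\T x_j$. Let $s=\lfloor n/D_0\rfloor+1$. If $s$ given vertices all have degree greater than $20D_0$, then at least $10sD_0$ edges meet them, while the expected number is at most $sD_0$. By Chernoff's bound this has probability at most $(e/10)^{10sD_0}\le e^{-13n}$. A union bound shows that, with probability at least $1-e^{-n}$, at most $n/D_0$ vertices are trimmed.

We use \cite[Theorem 1.1]{LLV}. For a graph with independent edges, $\bar d=n\max p_{ij}$ and $t\ge1$, it states the following with probability at least $1-n^{-t}$. After the weights of the edges at any $10n/\bar d$ or fewer vertices are reduced, the adjacency matrix is within $Ct^{3/2}(\bar d^{1/2}+d'^{1/2})$ of the original mean in operator norm, where $d'$ is the new maximal degree. Take $t=20$. The diagonal of $XX\T$ has norm at most one, so $\|A'/(\eps\rho)-XX\T\|\le Cn/\sqrt{D_0}$. By Weyl's inequality, $N=XX\T-UU\T$ then satisfies
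\[
\|N\|\le\theta n\lambda,\qquad\theta=C/\sqrt{\eps\kappa}\le C/\sqrt{C_0},
\]
and $B=U\T U\succeq(n\lambda/2)I$.

Let $K=U^+X$ and $E=U^+N(U^+)\T$. Then $K^2=I+E$ and $XK=U+N(U^+)\T$. Therefore
\[
XB^{-1/2}=\{UB^{-1/2}+N(U^+)\T B^{-1/2}\}\;B^{1/2}(I+E)^{-1/2}B^{-1/2}.
\]
Each of $E$, $B^{1/2}EB^{-1/2}$ and $N(U^+)\T B^{-1/2}$ has norm at most $2\theta$. The binomial series shows that $B^{1/2}(I+E)^{-1/2}B^{-1/2}$ is within $C\theta$ of $I$. Hence $r_U(X-U)\le C\theta\le\eta/4$.

For \eqref{eq:mask} it suffices to consider $H\in\cH_X$. On this space the left side is a sum of independent positive semidefinite quadratic forms, with total mean $\|J_XH\|^2$. By Lemma \ref{lem:geom}(a), each summand is at most $R=32/(n\lambda)$ times this mean. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} bounds the failure probability for each $k$ by $nd\,e^{-1/(8R)}\le nd\,e^{-c\sqrt n}$.

Finally, $\|A'\|\le20D_0$ gives $\|U\|_\F^2\le20nd$, and $\|Y\|_\F\le2\|U\|_\F$ for every $Y\in\cK$.
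\end{proof}

On $\cG$ the norms $r$ and $r_U$ differ by a factor of at most two, and Lemma \ref{lem:geom}(a) applies to $\cH$. The rows of $X$ lie in the unit ball, so $X$ is a competitor in the definition of $Z$. Consequently, for all $Y,P\in\cK$,
\begin{equation}\label{eq:close}
r(Y-X)\le4\eta,\qquad r(Z-X)\le8\,r(P-X)\le32\eta .
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\Gamma$ be a fixed linear map from vectors indexed by pairs to $\R^{n\times d}$ such that
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le C/\sqrt n,\qquad\max_\alpha|\Gamma e_\alpha|\le C/(n\sqrt\lambda).
\end{equation}
Put $L=\Gamma\xi$. For $p\ge2$, every $H$ and every self-adjoint operator $\cM$,
\[
\|(H,L)\|_p\le\frac{C_p|H|}{\sqrt D},\qquad
\big\|\,|\cM L|\,\big\|_p\le\frac{C_p\|\cM\|_\HS}{\sqrt D},\qquad
\|(L,\cM L)-\E(L,\cM L)\|_p\le\frac{C_p\|\cM\|_\HS}{D}.
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, a sum of independent centered variables with total variance at most $s^2$ and terms bounded by $s$ has $L^p$ norm at most $C_ps$. Here $\E\xi_\alpha^2\le1/\rho$ and $|\xi_\alpha|\le1/\rho$. Thus $(H,L)$ has variance at most $C|H|^2/D$, and its terms are bounded by $C|H|/(D\sqrt\lambda)\le C|H|/\sqrt D$. This proves the first bound. The second follows by expanding in an orthonormal basis and applying the triangle inequality in $L^{p/2}$.

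Write $(L,\cM L)=\sum_{\alpha,\beta}m_{\alpha\beta}\xi_\alpha\xi_\beta$, and let $L'$ be an independent copy of $L$. By decoupling \cite[Theorem 6.1.1 and Remark 6.1.3]{Vershynin}, the sum over $\alpha\ne\beta$ has $L^p$ norm at most $4\|(L,\cM L')\|_p$. The first two bounds show that this is at most $C_p\|\cM\|_\HS/D$. For the diagonal,
\[
\sum_\alpha m_{\alpha\alpha}^2\le\max_\alpha|\Gamma e_\alpha|^2\,\|\cM\Gamma\|_\HS^2\le\frac{C\|\cM\|_\HS^2}{n^3\lambda},\qquad
|m_{\alpha\alpha}|\le\frac{C\|\cM\|_\HS}{n^2\lambda}.
\]
Since $\E\xi_\alpha^4\le\rho^{-3}$, the centered diagonal sum has variance at most $C\|\cM\|_\HS^2/(D^3\lambda)$ and terms bounded by $C\|\cM\|_\HS/(D^2\lambda)$. Apply Bernstein's inequality and $D\lambda\ge1$.
\end{proof}

The next lemma analyzes one call to $\Fit$. Let $\Pi$ be the orthogonal projection onto $\cH$ for the inner product $(\cdot,\cdot)$.

\begin{lemma}\label{lem:fit}
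Let $P\in\cK$ be $\cF_k$-measurable, and let $Y=\Fit(P,k)$. Put
\[
T=n^{-1}\Pi J_Z^\dagger\Omega M_k,\qquad\Gamma=(TJ_X|_\cH)^{-1}T,\qquad L=\Gamma\xi .
\]
On $\cG$, the map $\Gamma$ is well defined and satisfies \eqref{eq:Gamma}. On $\cG$ and conditionally on $\cF_k$, for $p\ge2$ and $|H|\le1$,
\[
\|(H,Y-X-L)\|_p\le\frac{C_p\tau}{\sqrt D},\qquad\|(H,Y-X)\|_p\le\frac{C_p}{\sqrt D},\qquad\E\,r(Y-X)^2\le\frac C\kappa .
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\cF_k$. The map $T$ is $\cF_k$-measurable and involves only coordinates in fold $k$.

\emph{Step 1: the equation.} By \eqref{eq:basic} and \eqref{eq:close}, $\|T\|\le C/\sqrt n$. The row constraint on $Z$ gives $|Te_\alpha|\le C/(n\sqrt\lambda)$. For $H\in\cH$, Lemma \ref{lem:geom}(a) and \eqref{eq:mask} give
\[
(H,TJ_XH)\ge n^{-1}\langle J_XH,M_kJ_XH\rangle-C\,r(Z-X)|H|^2\ge(1/8-C\eta)|H|^2\ge|H|^2/16 .
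\]
So $\Gamma$ is well defined, satisfies \eqref{eq:Gamma}, and $\Gamma J_X$ is the identity on $\cH$. Equation \eqref{eq:EE} for $X+\Delta\in\cK$ is equivalent to
\begin{equation}\label{eq:fixed}
\Delta=L-\Gamma q(\Delta).
\end{equation}
For $\Delta,\Delta'\in\cK-X$, the bounds \eqref{eq:basic} and \eqref{eq:close} give
\begin{equation}\label{eq:lip}
|\Gamma q(\Delta)-\Gamma q(\Delta')|\le C\eta|\Delta-\Delta'|\le\tfrac12|\Delta-\Delta'|.
\end{equation}
In particular, there is at most one solution in $\cK$.

\emph{Step 2: the mean of $q(L)$.} We claim that
\begin{equation}\label{eq:mean}
\|\E q(L)\|\le Cd^{3/2}/(\lambda D).
\end{equation}
In the coordinates $\overline H$, an operator $\cA$ consists of $d\times d$ blocks $\cA_{ij}$. Put $\off(\cA)^2=\sum_{i\ne j}\|\cA_{ij}\|_\F^2$. If $\mathcal S$ multiplies the rows by independent random signs, then $2\off(\cA)^2=\E_{\mathcal S}\|\mathcal S\cA-\cA\mathcal S\|_\HS^2$. The rules for commutators therefore give
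\[
\off(\cA\cA')\le\off(\cA)\|\cA'\|+\|\cA\|\off(\cA'),\qquad\off(\cA^{-1})\le\|\cA^{-1}\|^2\off(\cA).
\]
Call $\cA$ nearly diagonal if $\|\cA\|\le C$ and $\off(\cA)\le Cd$. This property is preserved by sums, products, adjoints and inverses of bounded norm.

The projection $\Pi$ is nearly diagonal because $I-\Pi$ has rank at most $d^2$. Let $\Lambda$ be a diagonal matrix with bounded entries, and let $Z'\in\{X,Z\}$. For $i\ne j$, the $(i,j)$ block of $n^{-1}J_Z^\dagger\Lambda J_{Z'}$ is $n^{-1}\Lambda_{ij}\Sigma^{-1/2}z_jz_i'^{\mathrm T}\Sigma^{-1/2}$, where $\Lambda_{ij}$ is the entry for the pair $\{i,j\}$. Since $\|Z'\Sigma^{-1/2}\|_\F^2\le nd\,r(Z')^2\le Cnd$, this operator is nearly diagonal too. Hence so is
\[
\mathcal B=(TJ_X|_\cH)^{-1}\Pi=(TJ_X\Pi+I-\Pi)^{-1}\Pi .
\]
The covariance operator of $L$ is
\[
\mathcal C=D^{-1}\mathcal B\,(n^{-1}J_Z^\dagger\Omega^2M_k^2\Omega_0^{-1}J_Z)\,\mathcal B^\dagger,
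\]
so $\off(\mathcal C)\le Cd/D$. Now $\E\,l_i\T l_j=\tr(\Sigma^{-1}\mathcal C_{ij})$ and $\|\Sigma^{-1}\|_\F\le\sqrt d/\lambda$. This proves \eqref{eq:mean}.

\emph{Step 3: the quadratic term.} Fix $H$ with $|H|\le1$, and put $b=\Gamma^\dagger H$. Then $(H,\Gamma q(\Delta))=(\Delta,\cM\Delta)$ for all $\Delta$, where $\cM$ has zero diagonal blocks and $\cM_{ij}=b_{ij}\Sigma^{-1}/2$. As $\|b\|\le C/\sqrt n$,
\begin{equation}\label{eq:M}
\|\cM\|\le\frac{C}{\lambda\sqrt n},\qquad\|\cM\|_\HS\le\frac{C\sqrt d}{\lambda\sqrt n}.
\end{equation}
Lemma \ref{lem:mom} and \eqref{eq:mean} give
\begin{equation}\label{eq:quad}
\big\|\big(H,\Gamma\{q(L)-\E q(L)\}\big)\big\|_p\le C_p\sqrt{\frac{d}{n\kappa D}},\qquad|\Gamma\,\E q(L)|\le C\sqrt{\frac{d^3}{n\kappa D}} .
\end{equation}
Put $\beta=|\Gamma q(L)|$. Summing the first bound over an orthonormal basis, which has $nd$ elements, yields
\begin{equation}\label{eq:beta}
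\|\beta\|_p\le C_p\,d/\sqrt{\kappa D}.
\end{equation}

\emph{Step 4: existence of the solution.} By Lemma \ref{lem:mom}, $\|\E\overline L\T\overline L\|\le Cn/D$. Each entry of $\overline L\T\overline L$ is a quadratic form whose operator has Hilbert--Schmidt norm at most $\sqrt n$. So $\|\overline L\T\overline L-\E\overline L\T\overline L\|_\F$ has $L^p$ norm at most $C_pd\sqrt n/D\le C_pn^{-1/6}\,n/D$. Also $r(L)^2\le\|\overline L\T\overline L\|/(n\lambda^2)$, and \eqref{eq:beta} gives $\|\beta\|_p/(\lambda\sqrt n)\le C_pn^{-1/6}/\kappa$. By Markov's inequality there is a constant $C_1$ such that the event
\[
\cE=\{r(L)+2\beta/(\lambda\sqrt n)\le C_1/\sqrt\kappa\}
\]
satisfies $\PP(\cE^c)\le C_pn^{-p/6}$ for every $p$.

Work on $\cE$. Every $R\in\cH$ with $|R|\le2\beta$ satisfies $r(L+R)\le C_1/\sqrt\kappa\le\eta/4$, and hence $X+L+R\in\cK$. By \eqref{eq:lip}, the map $R\mapsto-\Gamma q(L+R)$ is a contraction of this ball into itself. Its fixed point $R$ gives a solution of \eqref{eq:fixed}. Thus $Y=X+L+R$ with $|R|\le2\beta$, and $r(Y-X)\le C_1/\sqrt\kappa$. Off $\cE$ we still have $r(Y-X)\le1$. This proves the third assertion.

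\emph{Step 5: the remainder in a fixed direction.} On $\cE$ we have $(H,R)=-(L+R,\cM(L+R))$, so
\[
|(H,R)|\le|(L,\cM L)|+4\beta|\cM L|+4\beta^2\|\cM\| .
\]
By \eqref{eq:M}--\eqref{eq:beta}, Lemma \ref{lem:mom} and the Cauchy--Schwarz inequality, the right side has $L^p$ norm at most
\[
\frac{C_p}{\sqrt{nD}}\Big(\frac{d^{3/2}}{\kappa^{1/2}}+\frac{d^{3/2}}{\kappa}+\frac{d^2}{\kappa^{3/2}}\Big)\le\frac{C_p\tau}{\sqrt D}.
\]
Off $\cE$ use $|(H,Y-X-L)|\le\sqrt n+|(H,L)|$. This contribution is negligible, since $\PP(\cE^c)$ decays faster than every power of $n$ and $\tau/\sqrt D\ge n^{-3/2}$. The first assertion follows. The second follows from the first, Lemma \ref{lem:mom} and $\tau\le1$.

We finish by justifying Remark \ref{rem:comp}. On $\cH$, the operator $\Gamma J_U$ is within $C\eta$ of the identity. Before projection, the updates from $Y$ and $Y'$ in $\cK$ differ by $(\Gamma J_U|_\cH)^{-1}\Gamma J_{U-(Y+Y')/2}(Y-Y')$, which has norm at most $C\eta|Y-Y'|$. The projection is nonexpansive in the norm $n^{-1/2}\|HU\T\|_\F$, which is within a factor of two of $|H|$. So the iteration is a contraction of $\cK$, and on $\cE$ its fixed point is the solution.
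\end{proof}

The last lemma controls the orthogonal alignment without any loss from the condition number.

\begin{lemma}\label{lem:align}
Let $r(\Delta)\le1/2$, and let the orthogonal matrix $W=I+\Theta$ minimize $\|(X+\Delta)W-X\|_\F$. Then $|X\Theta|\le C|XX^+\Delta|$.
\end{lemma}

\begin{proof}
Put $\Delta_1=XX^+\Delta$, $Y=(X+\Delta_1)W$ and $H=Y-X$. The matrix $X\T Y=X\T(X+\Delta)W$ is symmetric and positive semidefinite. As in the proof of \cite[Lemma 5.4]{Tu}, expanding the square gives
\begin{align*}
\|YY\T-XX\T\|_\F^2&=\|H\T H+\sqrt2X\T H\|_\F^2+(4-2\sqrt2)\tr(X\T YH\T H)+(2\sqrt2-2)\,n|H|^2\\
&\ge(2\sqrt2-2)\,n|H|^2 .
\end{align*}
On the other hand, $YY\T-XX\T=X\Delta_1\T+\Delta_1X\T+\Delta_1\Delta_1\T$ has Frobenius norm at most $3\sqrt n|\Delta_1|$, because $r(\Delta_1)\le1/2$. So $|H|\le C|\Delta_1|$. Finally, $|X\Theta|\le2|(X+\Delta_1)\Theta|=2|H-\Delta_1|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

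Both $\widehat XW-X$ and $\cI^+S$ lie in $\cH_X$. We may therefore assume that $V\in\cH_X$ and, by scaling, that $\sigma^2(V)=1/D$. Put
\[
H_0=D\,\cI^+V,\qquad a=n^{-1}\Omega_0J_XH_0,\qquad\zeta=\langle a,\xi\rangle .
\]
Then
\begin{equation}\label{eq:a}
\langle a,J_XH_0\rangle=1,\qquad\langle V,H\rangle=\langle a,J_XH\rangle\ \text{ for all }H,\qquad\langle V,\cI^+S\rangle=\zeta .
\end{equation}
It follows that $\|J_XH_0\|^2\le n$, $|H_0|\le2$, $\|a\|\le C/\sqrt n$ and $\max_\alpha|a_\alpha|\le C/(n\sqrt\lambda)$. Hence $|\langle V,H\rangle|\le C|H|$ for all $H$, and $\|\zeta\|_4\le C/\sqrt D$.

Let $L_k$ be the linear term in Lemma \ref{lem:fit} for $Y_k$, and put $\ell=\one_\cG\langle V,L_1+L_2\rangle/2$. Then
\begin{equation}\label{eq:ell}
\E\ell=0,\qquad\|\ell\|_4\le C/\sqrt D .
\end{equation}

\emph{Step 1: reduction to $\ell$.} We show that
\begin{equation}\label{eq:reduce}
\|\langle V,\widehat XW-X\rangle-\ell\|_4\le C\tau/\sqrt D .
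\end{equation}
By Lemma \ref{lem:start}, the event $\cG^c$ contributes at most $Cn^{-4}$. So we restrict all variables to $\cG$. Put $\Delta=\widehat X-X$, $\Theta=W-I$ and $\Phi=\Sigma^{1/2}\Theta\Sigma^{1/2}$. Since $V\perp\cV$ and $\Theta+\Theta\T=-\Theta\T\Theta$,
\[
\langle V,\widehat XW-X\rangle=\langle V,\Delta\rangle-\tfrac12\langle V,X\Theta\T\Theta\rangle+\langle V,\Delta\Theta\rangle .
\]
Lemma \ref{lem:fit} gives $\|\langle V,\Delta\rangle-\ell\|_4\le C\tau/\sqrt D$, and $\|(H,\Delta)\|_8\le C|H|/\sqrt D$ for every fixed $H$. The map $\Delta\mapsto XX^+\Delta$ is an orthogonal projection of rank $d^2$. Also $r(\Delta)\le1/2$ by \eqref{eq:close}, and $|X\Theta|=\sqrt n\|\Phi\|_\F$. Lemma \ref{lem:align} therefore gives
\[
\big\|\,\|\Phi\|_\F\big\|_8\le Cd/\sqrt{nD}.
\]
Consequently $|X\Theta\T\Theta|=\sqrt n\|\Phi\T\Sigma^{-1}\Phi\|_\F$ has $L^4$ norm at most $Cd^2/(\sqrt n\,\lambda D)=C\tau/\sqrt D$.

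For the last term put $F=V\Sigma^{-1/2}$, so that $\|F\|_\F\le C$. Then
\[
|\langle V,\Delta\Theta\rangle|=|\langle F,\overline\Delta\,\Sigma^{-1}\Phi\rangle|\le\|\overline\Delta\T F\|_\F\|\Phi\|_\F/\lambda .
\]
Bounding the entries one at a time shows that $\|\overline\Delta\T F\|_\F$ has $L^8$ norm at most $C\sqrt{d/D}$. So this term has $L^4$ norm at most $Cd^{3/2}/\sqrt{n\kappa D}\le C\tau/\sqrt D$. This proves \eqref{eq:reduce}.

\emph{Step 2: accuracy of the weights and instruments.} Fix $k$, and let $\Omega,Z,T,\Gamma$ be those of the call $\Fit(P,k)$ with $P=P_{3-k}$. Apply Lemma \ref{lem:fit} to the call that produced $P$. Restricted to $\cG$, each $\|p_i-x_i\|$ has $L^4$ norm at most $C(\tr\Sigma^{-1}/D)^{1/2}\le C/\sqrt\kappa$, where we used $d\le1/\lambda$. The function $\omega$ is Lipschitz on $[\delta,1-\delta]$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:pilot}
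\max_\alpha\E\,\one_\cG(\Omega-\Omega_0)_{\alpha\alpha}^2\le C/\kappa,\qquad\E\,\one_\cG\,r(Z-X)^2\le C/\kappa .
\end{equation}

\emph{Step 3: comparison with the efficient term.} Work on $\cG$, and put $Q=(J_X\Gamma)^\dagger$. By \eqref{eq:a}, $\langle V,L_k\rangle=\langle Qa,\xi\rangle$. We have $\|Q\|\le C$, and $QT^\dagger=T^\dagger$ because $TJ_X\Gamma=T$. By Lemma \ref{lem:geom}(a) there is $H_1\in\cH$ with $J_XH_1=J_XH_0$ and $|H_1|\le2$. Put
\[
u=T^\dagger H_1-M_ka=n^{-1}M_k\{\Omega J_{Z-X}H_1+(\Omega-\Omega_0)J_XH_0\}.
\]
Then
\[
Qa-M_ka=Q(I-M_k)a+(I-Q)u .
\]
The vector $J_XH_0$ is deterministic, so \eqref{eq:basic} and \eqref{eq:pilot} give $\E\one_\cG\|u\|^2\le C/(n\kappa)$. The diagonal entries of $I-M_k$ are independent, centered and bounded. Hence
\[
\E\,\one_\cG\|Q(I-M_k)a\|^2\le\frac Cn\,\E|J_X^\dagger(I-M_k)a|^2\le\frac Cn\sum_\alpha a_\alpha^2|J_X^\dagger e_\alpha|^2\le\frac C{n^2\lambda}\le\frac C{n\kappa}.
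\]
The vector $Qa-M_ka$ is $\cF_k$-measurable and supported on fold $k$. Therefore
\[
\E\,\one_\cG\langle Qa-M_ka,\xi\rangle^2\le\rho^{-1}\E\,\one_\cG\|Qa-M_ka\|^2\le C/(\kappa D).
\]
The diagonal entries of $\overline M=(M_1+M_2)/2$ are independent of $\xi$, with mean one and variance $\eps/(1-\eps)$. So $\E\langle(\overline M-I)a,\xi\rangle^2\le2\eps/D$. Also $\E\one_{\cG^c}\zeta^2\le Cn^{-10}/D$. Since $\eps\ge C_0/\kappa\ge1/n$, we conclude that
\begin{equation}\label{eq:lin}
\E(\ell-\zeta)^2\le C\eps/D .
\end{equation}
Inequality \eqref{eq:main1} follows from \eqref{eq:reduce} and \eqref{eq:lin}. The bounds \eqref{eq:main3} follow from \eqref{eq:ell} and \eqref{eq:reduce}.

\emph{Step 4: orthogonality.} The part of $\zeta$ outside fold $k$ is $\cF_k$-measurable, and $L_k$ is conditionally centered. Thus on $\cG$,
\[
\E\{\langle V,L_k\rangle\zeta\mid\cF_k\}=\rho^{-1}\langle Qa,\Omega_0^{-1}a\rangle=D^{-1}\langle a,J_X\Gamma J_XH_1\rangle=D^{-1}\langle a,J_XH_0\rangle=D^{-1}.
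\]
So $\E\ell\zeta=\PP(\cG)/D$. With $\E\zeta^2=1/D$ and \eqref{eq:lin}, this gives $|\E\ell^2-1/D|\le C\eps/D$. Combining this with \eqref{eq:reduce} and $\tau\le1$ proves \eqref{eq:main2}. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

Full efficiency is immediate from \eqref{eq:main1}. In the normalization above, $\sqrt D\zeta$ has variance one and is a sum of independent centered terms bounded by $C/\sqrt{D\lambda}\le C/\sqrt\kappa$. Lindeberg's theorem and \eqref{eq:main1} give \eqref{eq:clt}. The first limit in \eqref{eq:local} then follows from Lemma \ref{lem:geom}(c).

The same lemma gives
\[
\tr\cI^+=\{1+o(1)\}D^{-1}\sum_j\tr G_j^{-1}\ge c\,n\tr(\Sigma^{-1})/D .
\]
Summing \eqref{eq:main1} over the standard basis shows that $\E\|\widehat XW-X-\cI^+S\|_\F^2=o(\tr\cI^+)$. It remains to show that $\|\cI^+S\|_\F^2$ concentrates around its mean $\tr\cI^+$.

We have $\cI^+S=\Gamma_0\xi$, where $\Gamma_0$ is defined as in Lemma \ref{lem:fit} with $(\cH_X,X,\Omega_0,I)$ in place of $(\cH,Z,\Omega,M_k)$. Indeed, both sides equal the unique $H\in\cH_X$ with $J_X^\dagger\Omega_0(\xi-J_XH)=0$. By Lemma \ref{lem:geom}(a), $\Gamma_0$ satisfies \eqref{eq:Gamma}. The quadratic form $\|\cdot\|_\F^2$ corresponds to an operator with Hilbert--Schmidt norm $\sqrt n\|\Sigma^{-1}\|_\F\le\sqrt n\tr\Sigma^{-1}$. By Lemma \ref{lem:mom}, the standard deviation of $\|\cI^+S\|_\F^2$ is at most $Cn^{-1/2}\tr\cI^+$. \qed

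\section{Proof of Theorem \ref{thm:lower}}

We use the integration by parts behind the van Trees inequality \cite{GL}. A second test function records the uncertainty about the neighbors of one vertex. The assumptions imply $\lambda\to0$ and $n\lambda\to\infty$. Passing to a subsequence, we may assume that $\theta_n\le1$. Fix $h>0$ and put $t_0=\sqrt{h\lambda}$. The constants $c,C$ below do not depend on $h$ or $\kappa_\infty$, and $n$ is taken large.

\emph{Step 1: a prior.} Let $m=\lceil n/2\rceil$. Every latent position has first coordinate $2^{-1/2}$. For $j\le m$, put
\[
x_{j,k+1}=2\sqrt\lambda\cos\{\pi k(j-1/2)/m\},\qquad1\le k\le d-1 .
\]
By orthogonality of the discrete cosines, $\sum_{j\le m}x_jx_j\T=m\operatorname{diag}(1/2,2\lambda,\dots,2\lambda)$. For $m<j<n$ let the second coordinate be $s_j$, and for vertex $n$ let it be $t$. The remaining coordinates of these vertices are zero. Let $t/t_0$ and the $s_j/\sqrt\lambda$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

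Since $4\lambda d\le1/4$, all inner products lie in $[1/4,3/4]$. So $X\in\cX(\lambda)$ on the support of the prior. From now on $\E$ includes the prior.

The weights in $G_n$ equal $\{1+o(1)\}\omega(1/2)$ uniformly. The matrix $n^{-1}\sum_{j<n}x_jx_j\T$ is diagonal except for its $(1,2)$ and $(2,1)$ entries, which are $o_\PP(\sqrt\lambda)$. Its $(2,2)$ entry is $\{\mu+o_\PP(1)\}\lambda$, for an absolute constant $\mu\ge1$. Put $I_*=\mu\,\omega(1/2)D\lambda$. Lemma \ref{lem:geom}(c) and bounded convergence give
\begin{equation}\label{eq:Istar}
\E\,D(G_n)_{22}=\{1+o(1)\}I_*,\qquad\E\,\sigma^2(e_ne_2\T)=\{1+o(1)\}/I_* .
\end{equation}

\emph{Step 2: an estimator of $t$.} Let $u_j=x_{j2}/(2m\lambda)$ for $j\le m$, and $u_j=0$ otherwise. The vector $u$ is deterministic, $X\T u=e_2$, and $\|u\|^2\le1/(n\lambda)$. The statistic $\check x_n\T\check X\T u$ is invariant under rotation of $\check X$. Let $\Delta=\check XW-X$, with last row $\Delta_n\T$. Then
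\[
\check x_n\T\check X\T u=t+\Delta_{n2}+R,\qquad R=x_n\T\Delta\T u+\Delta_n\T\Delta\T u .
\]
By \eqref{eq:theta}, Lemma \ref{lem:geom}(b) and the Cauchy--Schwarz inequality,
\[
\E|R|\le C\|u\|\Big(\frac1{\sqrt{\lambda D}}+\frac d{\lambda D}\Big)\le C\sqrt\lambda\Big(\frac1{\sqrt{n\lambda\kappa}}+\frac d{\kappa\sqrt n}\Big)=o(\sqrt\lambda).
\]
Let $\hat t$ be this statistic clipped to $[-t_0,t_0]$. The function $x\mapsto\min(|x|,2t_0)^2$ is $4t_0$-Lipschitz, so $(\hat t-t)^2\le\Delta_{n2}^2+4t_0|R|$. As $\lambda I_*$ is bounded, \eqref{eq:theta} and \eqref{eq:Istar} give
\begin{equation}\label{eq:up}
I_*\,\E(\hat t-t)^2\le1+\theta_n+o(1).
\end{equation}

\emph{Step 3: an information inequality.} Let $f(t,s,A)$ be the joint density, and put
\[
\Psi_1=\partial_t\log f,\qquad\Psi_2=\sum_{m<j<n}A_{jn}\,\partial_{s_j}\log f .
\]
The prior densities vanish at the endpoints of their supports. Integration by parts therefore gives $\E(\hat t-t)\Psi_1=1$ and $\E(\hat t-t)\Psi_2=0$. Apply the Cauchy--Schwarz inequality to $\hat t-t$ and $\Psi_1-z\Psi_2$, and optimize over $z\in\R$. This yields
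\begin{equation}\label{eq:vT}
\E(\hat t-t)^2\ge\big\{\E\Psi_1^2-(\E\Psi_1\Psi_2)^2/\E\Psi_2^2\big\}^{-1}.
\end{equation}
Here $\E\Psi_1^2=\E D(G_n)_{22}+\pi^2/(h\lambda)$. The edge $\{j,n\}$ has probability $\rho(1/2+ts_j)$, so another integration by parts gives
\[
-\E\Psi_1\Psi_2=\sum_{m<j<n}\E A_{jn}\,\partial_{s_j}\Psi_1=\sum_{m<j<n}\E\frac{A_{jn}}{2(1/2+ts_j)^2}\ge cD .
\]

To bound $\E\Psi_2^2$, let $g$ be the density of $s_j$ and write
\[
\Psi_2=\sum_{m<j<n}A_{jn}\Big\{\frac{g'(s_j)}{g(s_j)}+\frac t{1/2+ts_j}\Big\}+\Psi_3 .
\]
Given $t$, the terms of the sum are independent and centered, with second moments at most $C\rho/\lambda$. The variable $\Psi_3$ is the score of the subgraph on $\{1,\dots,n-1\}$ in the direction $H=\sum_{m<j<n}A_{jn}e_je_2\T$. Given $t$, $s$ and the edges at vertex $n$, it is centered. By \eqref{eq:basic} and $\Sigma_{22}\le C\lambda$, its conditional variance is at most
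\[
\langle H,\cI H\rangle\le CD|H|^2\le CD\lambda\sum_jA_{jn}.
\]
Thus $\E\Psi_2^2\le C(D/\lambda+D^2\lambda)$, and
\[
\frac{(\E\Psi_1\Psi_2)^2}{\E\Psi_2^2}\ge\frac{cD\lambda}{1+\kappa}\ge\frac{cI_*}{1+\kappa}.
\]
Combining this with \eqref{eq:Istar}--\eqref{eq:vT}, we obtain
\[
1+\liminf\theta_n\ge\Big(1-\frac c{1+\kappa_\infty}+\frac C{h\kappa_\infty}\Big)^{-1}.
\]
Letting $h\to\infty$ proves the bound. A fully efficient sequence would satisfy \eqref{eq:theta} with $\theta_n\to0$, so none exists. \qed

\section{Proof of Theorem \ref{thm:app}}

With $\Delta=\widehat XW-X$, we have $\psi(\widehat X)-\psi(X)=\langle V_\psi,\Delta\rangle+a\T\Delta\Delta\T b$. By \eqref{eq:main3} and Lemma \ref{lem:geom}(b), $\|\Delta\T a\|$ has $L^4$ norm at most $C\|a\|\sqrt{d/(\lambda D)}$, and likewise for $b$. So the quadratic term has $L^2$ norm at most $Cd/(\lambda D\sqrt{n_1n_2})$.

Let $H$ have rows $x_i\T$ for $i\in N_1$ and zero rows otherwise. Then $\langle V_\psi,H\rangle\ge\delta$ and $\langle H,\cI H\rangle\le CDn_1$. Since $V_\psi\in\cH_X$, projecting $H$ onto $\cH_X$ along $\cV$ changes neither quantity. Hence \eqref{eq:CR} gives $\sigma(V_\psi)\ge c/\sqrt{Dn_1}$. The quadratic term divided by $\sigma(V_\psi)$ therefore has $L^2$ norm at most $Cd/\sqrt{\kappa n_2}\to0$. The conclusion follows from \eqref{eq:main2} and \eqref{eq:clt}. \qed

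\end{document}
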